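\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Mrow}{M_{\mathrm{row}}}
\newcommand{\Mcol}{M_{\mathrm{col}}}

\begin{document}

\title{\textbf{A Short Proof of Label Consistency for Node Popularity Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node in a bipartite network may be popular with one community and unpopular with another. The Two-Way Node Popularity Model (TNPM) describes this by giving each node one parameter for every community on the opposite side. The main theorem of Karki, Huang and Zhao (2025) states that a variational estimator recovers the community labels of this model consistently. In this paper, we give a short and self-contained proof of that theorem. It rests on two identities, one for the mean of a square-root likelihood ratio and one for two rows that share a fitted label. The proof also removes a logarithmic factor from the density assumption and bounds the misclustering rate by $O_p(\log d/d)$, where $d$ is the order of the smallest expected degree. Finally, we show by an example that an intermediate inequality in the original proof must depend on the size of the smallest community, and we supply a corrected version.
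\end{abstract}

\section{Introduction}

Community detection seeks to divide the nodes of a network into groups with similar connection patterns. Much of its theory is built on the stochastic block model (SBM) \citep{holland}. In a bipartite network, the rows and the columns of a rectangular adjacency matrix must both be clustered, and the role of the SBM is played by the latent block model (LBM) \citep{govaert03}.

Both models treat the nodes of a community as interchangeable. \citet{karrer} relaxed this for the SBM by giving each node a degree parameter, and \citet{zhao} did the same for the LBM. In the popularity-adjusted block model (PABM) of \citet{sengupta}, each node has a separate parameter for each community. Its bipartite version is the Two-Way Node Popularity Model (TNPM) of \citet{jing}.

\citet{karki} introduced a variational estimator for the Poisson TNPM. Their main result (their Theorem~3) is that its misclustering rates tend to zero, even in sparse networks. Their proof, the only one we know of, has two parts. The first shows that the variational objective is uniformly close to a population version, using a maximal inequality for Poisson bilinear forms taken from \citet{zhao}. The second bounds the population objective away from its maximum. It rounds the soft column labels, passes from the Kullback--Leibler divergence to a truncated metric by another lemma of \citet{zhao}, and constructs a permutation of the row labels for each column community.

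We prove the theorem without any of these steps. The probabilistic part uses the fact that the square root of a Poisson likelihood ratio has an explicit mean. Markov's inequality then shows that the fitted mean matrix is close to the true one in Hellinger distance. The deterministic part uses the fact that two rows with the same fitted label have proportional fitted means on each fitted column class. If the two rows belong to different true communities, they cannot both be fitted well. We can therefore name each fitted label after the row that it fits best, and the rows from all other communities pay a fixed price for using that label.

In addition to being shorter, the argument gives a rate of convergence and requires only that the expected degrees diverge, with no logarithmic factor. It also repairs one step of the original proof. Theorem~2 of \citet{karki} fails when a community is very small (Proposition~\ref{prop:example} below). Under the TNPM such communities are unlikely, so their main theorem stands.

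Finally, we describe the origins of these ideas and some related work. Bounding a likelihood estimator through square-root likelihood ratios and a finite set of upper approximations is a classical method; see \citet{barron} and especially \citet{wong}. General risk bounds of a similar kind for variational posteriors were obtained by \citet{pati} and \citet{zhanggao}. The proportionality of two rows underlies the cosine algorithm of \citet{jing}, and \citet{karki} use it in exact form to prove identifiability. Our observation is that its quantitative form gives the separation bound directly. The principle that one fitted center cannot be close to two true centers is used by \citet{karki} and is familiar from analyses of $K$-means \citep{lei}. Many-to-one matchings of labels appear in the loss function of \citet{cai}. For variational estimators in the SBM and the LBM, see \citet{celisse}, \citet{bickel} and \citet{brault}. Optimal error rates for the PABM were derived by \citet{dreveton}; we do not claim that our rate is optimal.

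\section{Model}\label{sec:model}

We work in the setting of \citet{karki} and write $[m]=\{1,\dots,m\}$. There are $m$ rows in $K$ communities and $n$ columns in $L$ communities, with $K$ and $L$ fixed. A parameter $\Phi=(\pi,\rho,\theta,\lambda)$ consists of probability vectors $\pi$ on $[K]$ and $\rho$ on $[L]$ and matrices $\theta\in\mathbb{R}^{m\times L}$ and $\lambda\in\mathbb{R}^{n\times K}$. All parameters, including the true one $\Phi^*$, satisfy
\[
\pi_k\in[\pi_{\min},\pi_{\max}],\qquad \rho_l\in[\rho_{\min},\rho_{\max}],\qquad \theta_{il},\lambda_{jk}\in[\eta_{\min},\eta_{\max}].
\]
Here $\beta=\min\{\pi_{\min},\rho_{\min}\}$ is a positive constant. The positive numbers $\eta_{\min}$ and $\eta_{\max}$ may depend on $m$ and $n$, but the ratio $\kappa=\eta_{\max}/\eta_{\min}$ is bounded.

Labels $z\in[K]^m$ and $w\in[L]^n$, together with $\theta$ and $\lambda$, determine a mean matrix $Q$ and a likelihood,
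\[
Q_{ij}=\theta_{iw_j}\lambda_{jz_i},\qquad f(A\mid Q)=\prod_{i,j}e^{-Q_{ij}}\frac{Q_{ij}^{A_{ij}}}{A_{ij}!}.
\]
Let $\mathcal{Q}$ be the set of all such matrices $Q$. The true labels $z_i^*$ and $w_j^*$ are drawn independently from $\pi^*$ and $\rho^*$. Given these labels, the adjacency matrix $A$ has law $f(\cdot\mid P)$, where $P_{ij}=\theta^*_{iw_j^*}\lambda^*_{jz_i^*}$. The smallest expected degree has the order of
\[
d=\frac{mn\,\eta_{\max}^2}{m+n}.
\]

\section{Likelihood-based Variational Inference}\label{sec:inference}

A soft labeling $q=(q^z,q^w)$ is a pair of matrices, of sizes $m\times K$ and $n\times L$, whose rows are probability vectors. We write $E_q$ for the average over independent labels $z_i\sim q^z_{i\cdot}$ and $w_j\sim q^w_{j\cdot}$, with the data and the parameters held fixed. The symbol $\mathbb{E}$ denotes expectation over $A$ given the true labels. With $0\log0=0$, the evidence lower bound is
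\[
J(q,\Phi)=E_q\log f(A\mid Q)-\sum_{i,k}q^z_{ik}\log\frac{q^z_{ik}}{\pi_k}-\sum_{j,l}q^w_{jl}\log\frac{q^w_{jl}}{\rho_l}.
\]
The variational estimator $(\hat q,\hat\Phi)$ is any global maximizer of $J$. We write $\hat Q_{ij}=\hat\theta_{iw_j}\hat\lambda_{jz_i}$, which is a function of $(z,w)$.

We need only one property of this estimator. The two sums in $J$ are sums of Kullback--Leibler divergences, so they are nonnegative. Comparison with $\Phi^*$ and the point mass $q^*$ at the true labels gives
\[
E_{\hat q}\log f(A\mid\hat Q)\ge J(\hat q,\hat\Phi)\ge J(q^*,\Phi^*)\ge\log f(A\mid P)+(m+n)\log\beta .
\]
In terms of the log-likelihood ratio $\Lambda(Q)=\log\{f(A\mid Q)/f(A\mid P)\}$, this reads
\begin{equation}\label{eq:basic}
E_{\hat q}\Lambda(\hat Q)\ge-(m+n)\log(1/\beta).
\end{equation}

\section{Identifiability and Consistency}\label{sec:theory}

Let $\mathcal{A}_k^*=\{i:z_i^*=k\}$ and $\mathcal{B}_l^*=\{j:w_j^*=l\}$. Let $\alpha$ be the smallest of the $K+L$ proportions $|\mathcal{A}_k^*|/m$ and $|\mathcal{B}_l^*|/n$.

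\begin{definition}[Misclustering rate]
For any map $s:[K]\to[K]$, let
\[
M(s)=\frac1m\sum_{i=1}^m\sum_{a=1}^K q^z_{ia}\,\mathbf{1}\{z_i^*\ne s(a)\}.
\]
The row misclustering rate $\Mrow(q^z)$ is the minimum of $M(s)$ over permutations $s$. The column rate $\Mcol(q^w)$ is defined in the same way.
\end{definition}

These are the rates that \citet{karki} define through soft confusion matrices. A map $s$ that is not a permutation omits some value $k$, and then each row of $\mathcal{A}_k^*$ contributes $1/m$ to $M(s)$. Hence every map $s$ satisfies
\begin{equation}\label{eq:map}
M(s)\ge\min\{\Mrow(q^z),\alpha\}.
\end{equation}

We measure the error of a mean matrix by the squared Hellinger distance
\[
H(Q)=\sum_{i,j}\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2.
\]
The conditions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} No true community is empty, that is, $\alpha>0$.
\item\label{c2} There is an $l$ such that, for all $k\ne k'$, the ratio $\lambda^*_{jk}/\lambda^*_{jk'}$ takes more than $L$ values on $\mathcal{B}_l^*$. There is a $k$ such that, for all $l\ne l'$, the ratio $\theta^*_{il}/\theta^*_{il'}$ takes more than $K$ values on $\mathcal{A}_k^*$.
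\item\label{c3} There is a $\tau\asymp\eta_{\max}^2$ such that, for all labelings $z,w$ and all numbers $c_1,c_2,\ldots\in[\kappa^{-2},\kappa^2]$,
\begin{align*}
\sum_{j\in\mathcal{B}_l^*}(\lambda^*_{jk}-c_{w_j}\lambda^*_{jk'})^2&\ge\tau|\mathcal{B}_l^*| &&\text{for all $l$ and all $k\ne k'$},\\
\sum_{i\in\mathcal{A}_k^*}(\theta^*_{il}-c_{z_i}\theta^*_{il'})^2&\ge\tau|\mathcal{A}_k^*| &&\text{for all $k$ and all $l\ne l'$}.
\end{align*}
\end{enumerate}

\begin{remark}
Conditions \ref{c1} and \ref{c2} are those of \citet{karki}, the second in the equivalent form described in their Remark~1. They state \ref{c3} with partitions in place of labelings, and they truncate each absolute difference at $6\eta_{\max}^2/\eta_{\min}$ before squaring it. Truncation can only decrease the left-hand sides, so their condition implies ours.
\end{remark}

We begin with identifiability. It is not needed for consistency, but it follows from the same identity.

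\begin{theorem}\label{thm:ident}
Assume \ref{c1} and \ref{c2}. If $q,\theta,\lambda$ satisfy $E_qH(Q)=0$, then $\Mrow(q^z)=\Mcol(q^w)=0$.
\end{theorem}

Condition \ref{c3} makes this statement quantitative.

\begin{theorem}\label{thm:sep}
Assume \ref{c1} and \ref{c3}. For all $q,\theta,\lambda$,
\[
E_qH(Q)\ge\frac{\tau mn}{16\kappa^4}\min\{\Mrow(q^z),\alpha\},
\]
and the same bound holds with $\Mcol(q^w)$ in place of $\Mrow(q^z)$.
\end{theorem}

We can now state the main result. Since \ref{c1} and \ref{c3} involve the random labels, it is enough to assume that they hold with probability tending to one.

\begin{theorem}\label{thm:main}
Assume \ref{c1} and \ref{c3}. If $m,n\to\infty$ and $d\to\infty$, then
\[
\Mrow(\hat q^z)+\Mcol(\hat q^w)=O_p\Big(\frac{\log d}{d}\Big)=o_p(1).
\]
\end{theorem}

\begin{remark}
Theorem~3 of \citet{karki} gives the conclusion $o_p(1)$ under the assumption $mn\tilde\eta^2/\{(m+n)(\log\tilde\eta)^2\}\to\infty$, where $\tilde\eta\asymp\eta_{\max}$. Up to a constant factor, $d$ is at least this quantity when $\tilde\eta\le1/e$, and at least $\min\{m,n\}$ otherwise. Their assumption therefore implies $d\to\infty$, and Theorem~\ref{thm:main} contains their theorem.
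\end{remark}

\begin{remark}
Theorems~1 and~2 of \citet{karki} concern the amount by which the population objective falls short of its value at the truth. In our notation this is
\[
\Delta(q,\theta,\lambda)=E_q\sum_{i,j}\Big\{P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big\}.
\]
Applying $\log x\le x-1$ at $x=\sqrt{Q_{ij}/P_{ij}}$ shows that $\Delta\ge E_qH(Q)$. Thus Theorems~\ref{thm:ident} and~\ref{thm:sep} also hold for $\Delta$.
\end{remark}

Their Theorem~2 asserts that $\Delta\gtrsim\tau mn\Mrow(q^z)$, with no dependence on $\alpha$. Its proof shows that each fitted label is close to at most one true community, and infers that the resulting map is injective. However, two fitted labels may be close to the same community. The following example shows that the dependence on $\alpha$ cannot be removed. It also shows that consistency is false conditionally on arbitrary labels satisfying \ref{c1} and \ref{c3}, so a proof of Theorem~\ref{thm:main} has to use the distribution of the labels. The example plays no part in the proofs of the three theorems.

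\begin{proposition}\label{prop:example}
Let $K=2$, $L=1$, $\pi_{\min}=\pi_{\max}=1/2$, $\eta_{\min}=1/2$ and $\eta_{\max}=2$. Let $n$ be even and $m=n^2$. Fix $z_1^*=2$ and $z_i^*=1$ for $i\ge2$. Let $\lambda^*_{j2}=2$ for even $j$, and let all other entries of $\theta^*$ and $\lambda^*$ equal $1$. Then \ref{c1} and \ref{c3} hold, the latter even with truncation, but
\begin{enumerate}[label=(\roman*)]
\item some $q,\theta,\lambda$ have $\Mrow(q^z)=1/2$ and $\Delta(q,\theta,\lambda)\le n$;
\item $\Mrow(\hat q^z)\ge1/4-1/m$ with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have derived label consistency for the TNPM from a likelihood-ratio identity and a comparison of two rows. The law of the edges enters only through the bound $\mathbb{E}\,t^{A_{ij}}\le e^{P_{ij}(t-1)}$ for $t>0$. Theorem~\ref{thm:main} therefore also holds when the same estimator is applied to independent Bernoulli edges with means $P_{ij}$. The law of the labels enters only through a lower bound on $\alpha$, so the theorem also holds for fixed labels with $\alpha$ bounded away from zero. Like the original theorem, it concerns the global maximizer of $J$ and makes no claim about the iterates of the variational EM algorithm.

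\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{barron}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37:1034--1054.

\bibitem[Bickel et~al.(2013)]{bickel}
Bickel, P., Choi, D., Chang, X., and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Annals of Statistics}, 41:1922--1943.

\bibitem[Brault et~al.(2020)]{brault}
Brault, V., Keribin, C., and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. \emph{Electronic Journal of Statistics}, 14:1234--1268.

\bibitem[Cai et~al.(2026)]{cai}
Cai, B., Chen, Y., Fang, K., and Lin, X. (2026). Fused spatial latent block models for co-clustering. arXiv:2606.04495.

\bibitem[Celisse et~al.(2012)]{celisse}
Celisse, A., Daudin, J.-J., and Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. \emph{Electronic Journal of Statistics}, 6:1847--1899.

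\bibitem[Dreveton et~al.(2025)]{dreveton}
Dreveton, M., Liu, E.~S., Grossglauser, M., and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

\bibitem[Govaert and Nadif(2003)]{govaert03}
Govaert, G. and Nadif, M. (2003). Clustering with block mixture models. \emph{Pattern Recognition}, 36:463--473.

\bibitem[Holland et~al.(1983)]{holland}
Holland, P.~W., Laskey, K.~B., and Leinhardt, S. (1983). Stochastic blockmodels: First steps. \emph{Social Networks}, 5:109--137.

\bibitem[Jing et~al.(2026)]{jing}
Jing, B.-Y., Li, T., Wang, J., and Wang, Y. (2026). Two-way node popularity model for directed and bipartite networks. \emph{Journal of Machine Learning Research}, 27(43):1--73.

\bibitem[Karki et~al.(2025)]{karki}
Karki, J., Huang, D., and Zhao, Y. (2025). Variational estimators for node popularity models. arXiv:2511.17783.

\bibitem[Karrer and Newman(2011)]{karrer}
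Karrer, B. and Newman, M.~E.~J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E}, 83:016107.

\bibitem[Lei and Rinaldo(2015)]{lei}
Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43:215--237.

\bibitem[Pati et~al.(2018)]{pati}
Pati, D., Bhattacharya, A., and Yang, Y. (2018). On statistical optimality of variational Bayes. In \emph{Proceedings of AISTATS}. arXiv:1712.08983.

\bibitem[Sengupta and Chen(2018)]{sengupta}
Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. \emph{Journal of the Royal Statistical Society, Series B}, 80:365--386.

\bibitem[Wong and Shen(1995)]{wong}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362.

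\bibitem[Zhang and Gao(2020)]{zhanggao}
Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. \emph{Annals of Statistics}, 48:2180--2207.

\bibitem[Zhao et~al.(2024)]{zhao}
Zhao, Y., Hao, N., and Zhu, J. (2024). Variational estimators of the degree-corrected latent block model for bipartite networks. \emph{Journal of Machine Learning Research}, 25. arXiv:2206.08465.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{center}
{\Large\bf Supplementary Materials for ``A Short Proof of Label Consistency for Node Popularity Models''}
\end{center}

\section{Proofs of the theorems in Section 4}

Transposing $A$ exchanges $(m,K,z,\theta)$ with $(n,L,w,\lambda)$, so it suffices to treat the rows. We first give the probabilistic estimate.

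\begin{lemma}\label{lem:lr}
Let $d\ge2$ and $N=\lceil d\rceil$. Given the true labels, with probability at least $1-e^{-(m+n)}$, every $Q\in\mathcal{Q}$ satisfies
\[
\Lambda(Q)+H(Q)\le2(m+n)\{(K+L)\log N+1+\kappa\}.
\]
\end{lemma}

\begin{proof}
For any matrix $Q$ with positive entries, put
\[
F(Q)=\frac{\Lambda(Q)+H(Q)}{2}=\sum_{i,j}\Big\{A_{ij}\log\sqrt{Q_{ij}/P_{ij}}+P_{ij}-\sqrt{P_{ij}Q_{ij}}\Big\}.
\]
The $A_{ij}$ are independent and $\mathbb{E}\,t^{A_{ij}}=e^{P_{ij}(t-1)}$, so
\begin{equation}\label{eq:mean}
\mathbb{E}\,e^{F(Q)}=1.
\end{equation}
For $Q\in\mathcal{Q}$, let $Q^+$ be obtained by keeping the labels and rounding each entry of $\theta$ and $\lambda$ up to a multiple of $\eta_{\max}/N$. There are at most $K^mL^nN^{mL+nK}\le N^{(K+L)(m+n)}$ matrices $Q^+$. By \eqref{eq:mean}, Markov's inequality and a union bound, with probability at least $1-e^{-(m+n)}$ all of them satisfy
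\[
F(Q^+)\le(m+n)\{(K+L)\log N+1\}.
\]
Rounding multiplies each parameter, and hence each $\sqrt{Q_{ij}}$, by a factor in $[1,1+\kappa/N]$. Since $A_{ij}\ge0$, it cannot decrease the logarithmic terms of $F$. Therefore
\[
F(Q)-F(Q^+)\le\frac{\kappa}{N}\sum_{i,j}\sqrt{P_{ij}Q_{ij}}\le\frac{\kappa\,mn\,\eta_{\max}^2}{N}\le\kappa(m+n).\qedhere
\]
\end{proof}

The second lemma compares two rows that share a fitted label.

\begin{lemma}\label{lem:rows}
Let $Q\in\mathcal{Q}$ be given by $(z,w,\theta,\lambda)$, and put $\delta_{ij}=|\sqrt{P_{ij}}-\sqrt{Q_{ij}}|$. Suppose that $i\in\mathcal{A}_k^*$ and $i'\in\mathcal{A}_{k'}^*$ satisfy $z_i=z_{i'}$. For each $l$ there are $c_1,\dots,c_L\in[\kappa^{-2},\kappa^2]$ such that
\[
(\lambda^*_{jk}-c_{w_j}\lambda^*_{jk'})^2\le8\kappa^4(\delta_{ij}^2+\delta_{i'j}^2)\qquad\text{for all } j\in\mathcal{B}_l^*.
\]
\end{lemma}

\begin{proof}
For $b\in[L]$, put $t_b=\theta_{ib}/\theta_{i'b}\in[\kappa^{-1},\kappa]$ and $c_b=t_b\theta^*_{i'l}/\theta^*_{il}$. Let $j\in\mathcal{B}_l^*$ and $b=w_j$. Since $z_i=z_{i'}$, we have $Q_{ij}=t_bQ_{i'j}$, and so
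\begin{equation}\label{eq:rows}
\theta^*_{il}(\lambda^*_{jk}-c_b\lambda^*_{jk'})=P_{ij}-t_bP_{i'j}=(P_{ij}-Q_{ij})-t_b(P_{i'j}-Q_{i'j}).
\end{equation}
Now $\theta^*_{il}\ge\eta_{\min}$ and $|P_{ij}-Q_{ij}|\le2\eta_{\max}\delta_{ij}$, and likewise for $i'$. Hence \eqref{eq:rows} gives $|\lambda^*_{jk}-c_b\lambda^*_{jk'}|\le2\kappa^2(\delta_{ij}+\delta_{i'j})$. Square this and use $(x+y)^2\le2(x^2+y^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}

\begin{proof}
Suppose that $q^z_{ia}>0$ and $q^z_{i'a}>0$, where $i\in\mathcal{A}_k^*$ and $i'\in\mathcal{A}_{k'}^*$. Some $(z,w)$ of positive probability under $q$ has $z_i=z_{i'}=a$, and its mean matrix equals $P$ because $E_qH(Q)=0$. By Lemma~\ref{lem:rows}, the ratio $\lambda^*_{jk}/\lambda^*_{jk'}$ takes at most $L$ values on each $\mathcal{B}_l^*$, so \ref{c2} forces $k=k'$. Each fitted label is thus used within a single true community, which means that $M(s)=0$ for some map $s$. Now \eqref{eq:map} and \ref{c1} give $\Mrow(q^z)=0$.
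\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
Define the cost of giving label $a$ to row $i$ by
\[
h_{ia}=E_q\sum_{j=1}^n\Big(\sqrt{P_{ij}}-\sqrt{\theta_{iw_j}\lambda_{ja}}\Big)^2.
\]
Since $z$ and $w$ are independent under $q$, we have $E_qH(Q)=\sum_{i,a}q^z_{ia}h_{ia}$.

Let $z_i^*\ne z_{i'}^*$. Apply Lemma~\ref{lem:rows} with $z_i=z_{i'}=a$ and an arbitrary $w$. Sum over $j\in\mathcal{B}_l^*$ and use \ref{c3}, then sum over $l$ and average over $w$. This gives
\[
\tau n\le8\kappa^4(h_{ia}+h_{i'a}).
\]
For each $a$, choose a row $i'$ that minimizes $h_{i'a}$, and let $s(a)$ be its true label. Every row $i$ with $z_i^*\ne s(a)$ then has $\tau n\le16\kappa^4h_{ia}$. Consequently,
\[
E_qH(Q)=\sum_{i,a}q^z_{ia}h_{ia}\ge\frac{\tau mn}{16\kappa^4}M(s),
\]
and \eqref{eq:map} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
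The bound in Lemma~\ref{lem:lr} holds for all $Q\in\mathcal{Q}$ at once, so we may apply it to $\hat Q$ and average over $\hat q$. By \eqref{eq:basic}, there is a constant $C$ such that, with probability tending to one,
\[
E_{\hat q}H(\hat Q)\le C(m+n)\log d .
\]
Theorem~\ref{thm:sep} then gives
\[
\min\{\Mrow(\hat q^z),\alpha\}\le\frac{16C\kappa^4\eta_{\max}^2}{\tau}\cdot\frac{\log d}{d}=O\Big(\frac{\log d}{d}\Big).
\]
Each community size is binomial with success probability at least $\beta$. By Chebyshev's inequality, $\alpha\ge\beta/2$ with probability tending to one. The right-hand side above tends to zero, so with probability tending to one the minimum equals $\Mrow(\hat q^z)$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}

\begin{proof}
Condition \ref{c1} is clear, and the second line of \ref{c3} is vacuous because $L=1$. The sums in the first line are
\[
\tfrac n2\{(1-c)^2+(1-2c)^2\}\ge\tfrac n{10}\qquad\text{and}\qquad\tfrac n2\{(1-c)^2+(2-c)^2\}\ge\tfrac n4,
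\]
so $\tau=1/10$ works. For $c\in[1/16,16]$, no difference reaches the truncation level $48$.

(i) Take $q^z\equiv1/2$, $\theta\equiv1$ and $\lambda\equiv1$. Then $\Mrow(q^z)=1/2$. Only the even columns of the first row contribute to $\Delta$, which equals $(n/2)(2\log2-1)\le n$.

(ii) Let $D_i=\sum_jA_{ij}$, which is Poisson with mean $n$ or $3n/2$. By Chernoff's bound, with probability tending to one all $D_i$ lie in $[n/2,2n]$. The deterministic estimates below are made on this event.

For a positive vector $v$, let $g_i(v)$ be the multinomial probability of row $i$ of $A$, with $D_i$ trials and cell probabilities proportional to $v$. The likelihood of row $i$ under label $a$ is $g_i(\lambda_{\cdot a})$ times a Poisson probability of the value $D_i$. The latter is at most $u_i=e^{-D_i}D_i^{D_i}/D_i!$. Put $g_i^*=g_i(\lambda^*_{\cdot z_i^*})$ and $T=\sum_i\log(u_ig_i^*)$. The feasible choice $q^z\equiv1/2$, $\lambda\equiv1$, $\theta_{i1}=D_i/n$ has
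\begin{equation}\label{eq:competitor}
J=T+\log\{g_1(1,\dots,1)/g_1^*\}\ge T-D_1\log(4/3)\ge T-n.
\end{equation}

Now suppose that $q^z$ gives one label total mass at most $m/4$. By symmetry of $J$, we may take it to be label $2$. With $r=(3/4,1/4)$, we have
\[
\sum_{i,a}q^z_{ia}\log(2r_a)\ge\frac m4\log\frac{27}{16}\ge\frac m8 .
\]
Jensen's inequality then gives
\[
J\le\sum_i\log u_i+\sum_{i,a}q^z_{ia}\log\frac{r_ag_i(\lambda_{\cdot a})}{q^z_{ia}}-\frac m8\le T+\log R(\lambda)-\frac m8,
\]
where $R(\lambda)=\prod_i\{\sum_ar_ag_i(\lambda_{\cdot a})/g_i^*\}$. Given the $D_i$, the variable $R(\lambda)$ is a likelihood ratio and has mean one.

Round the entries of $\lambda$ up to multiples of $2/(mn)$. This lowers each cell probability by a factor of at most $1+4/(mn)$, and so lowers $\log R$ by at most $4\sum_iD_i/(mn)\le8$. There are at most $(mn)^{2n}$ rounded matrices. By Markov's inequality and a union bound, with probability tending to one,
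\[
\sup_\lambda\log R(\lambda)\le2n\log(mn)+n+8 .
\]
Since $m=n^2$, every such $q^z$ has $J\le T-n^2/8+O(n\log n)$, uniformly in the parameters. By \eqref{eq:competitor}, for large $n$ it cannot be a maximizer. Hence $\hat q^z$ gives each label mass greater than $m/4$. Whichever label is matched to $\mathcal{A}_2^*=\{1\}$ has mass at least $m/4-1$ on the other rows, so $\Mrow(\hat q^z)\ge1/4-1/m$.
\end{proof}

\end{document}
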